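# Limits of Incremental Stochastic Majorization-Minimization Algorithms with Applications to Sparse and Laplace Mixtures of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental stochastic Majorization-Minimization (MM) fits a model to a data stream by averaging majorizers of the individual losses. Tran et al. recently gave conditions for its consistency and applied it to softmax-gated mixtures of experts (MoE) with smooth likelihoods. In this work, we study how far their theory extends to sparse routers and nonsmooth experts. We prove that, for top-$k$ routing, Laplace experts and ReLU experts, no surrogate satisfies their structural assumptions, even if majorization is required only almost surely. The algorithm can still be run once integrability of the surrogate is dropped, and we establish sharp limits on its behaviour. For a noisy top-$k$ router and any surrogate, its movement is controlled by $\sum_n\gamma_n^2$, where $\gamma_n$ are the step sizes. Hence every Robbins–Monro sequence makes it consistent for at most one value of the true router. In a three-expert model, an explicit surrogate is consistent as soon as $\sum_n\gamma_n^2=\infty$ and $\sum_n\gamma_n^4<\infty$. For a Laplace expert and convex polynomial surrogates, the critical series is $\sum_n\gamma_n/\log(1/\gamma_n)$, and steps of order $1/n$ give at best a polylogarithmic rate. Stochastic gradient descent is consistent in both of these examples under the usual step sizes.

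## 1 Introduction

### 1.1 Sparse and nonsmooth mixture of experts models

An MoE model [2] combines several experts through an input-dependent gate. Many of its variants have a loss that is not smooth in the parameters. A top-$k$ router [3] keeps only the $k$ largest logits, so the loss has a *jump* whenever one expert replaces another; the geometry of these jumps is studied in [6]. Laplace experts [4, 5] and ReLU networks produce *kinks*. A given parameter value is almost surely not singular for the next observation, so gradients and tangent majorizers remain available.

### 1.2 Stochastic Majorization–Minimization algorithms

The incremental stochastic MM algorithm of [8] generalizes online EM [7] and is closely related to the scheme of Mairal [9]. Tran et al. [1] proved that it approaches the stationary set under stability and regularity assumptions and the Robbins–Monro conditions $\sum\gamma_n=\infty$, $\sum\gamma_n^2<\infty$. They cite sparse and Laplace MoE models as motivation and propose non-Gaussian and neural experts as extensions. When discussing other frameworks, they also observe that it is difficult to prove that no suitable surrogate exists [1, Section 4.3]. Other recent schemes majorize only the expected loss [10] or work with successive sample averages [11].

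Particular majorizers are known to degenerate near a kink. Hunter and Lange [12] perturb the quantile loss for this reason, and Figueiredo et al. [13] study the same issue for sparsity penalties. Parizi et al. [14] argue that the tangency constraint makes batch MM sensitive to initialization. We know of no earlier lower bound for nonsmooth losses that covers all surrogates of [1], or that identifies the step sizes such losses require.

### 1.3 Contributions and practical implications

First, we show that the surrogates required by [1] do not exist for losses with jumps or convex kinks (Theorem 1). The assumption that must fail is integrability of the statistic.

Second, we show that this failure changes the behaviour of the algorithm. We bound its movement (Theorem 2) and match the bound with explicit quadratic surrogates (Theorem 4).

| Loss | Series that must diverge | Surrogates covered by the lower bound |
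|---|---|---|
| Kinks | $\sum\gamma_n/\log(1/\gamma_n)$ | convex polynomials of any fixed degree |
| Jumps | $\sum\gamma_n^2$ | all |

For $\gamma_n=\gamma_1n^{-\alpha}$, the range prescribed in [1] is $\alpha\in(1/2,1]$. In our three-expert example every surrogate fails throughout that range, while a simple one succeeds for $\alpha\in(1/4,1/2]$.

Third, for a single Laplace expert and $\gamma_n=\gamma_1/n$, no convex polynomial surrogate converges faster than a power of $1/\log n$, at almost every true parameter (Theorem 3).

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\nabla$ for differentiation in $\theta$. The history up to time $n$ is $\mathcal F_n$. The letters $c,C$ denote positive constants that may change from line to line.

**Paper organization.** Section 2 recalls the algorithm. Section 3 states the general lower bounds, Section 4 applies them to MoE models, and Section 5 concludes. Proofs are given in Appendices A and B, and the classical results we use are stated in Appendix C.

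## 2 The incremental stochastic MM algorithm

### 2.1 Optimization problem and surrogates

The goal is to minimize $\mathbb E_\pi f(\theta;z)$ over an open set $\mathbb T\subseteq\mathbb R^T$. Surrogates have the form
$$g(\theta,z;\tau)=h(\bar S(\tau;z);\theta),\qquad h(s;\theta)=-\psi(\theta)+\langle s,\phi(\theta)\rangle .$$
We require that, for each $\tau$ and $\pi$-almost every $z$,
$$f(\theta;z)-f(\tau;z)\le g(\theta,z;\tau)-g(\tau,z;\tau)\quad\text{for all }\theta\in\mathbb T.\tag{1}$$
In [1], this is required for every $z$, which would exclude our losses trivially. We keep the labels of [1] for the following conditions.

**P1 (Exponential family).** The maps $\psi:\mathbb T\to\mathbb R$ and $\phi:\mathbb T\to\mathbb R^D$ are $C^1$, and $\bar S$ is measurable.

**P2 (Convex set).** The statistic $\bar S$ takes values in an open convex set $\mathbb S\subseteq\mathbb R^D$.

**P3 (Finite expectation).** For every $\tau$, the statistic $\bar S(\tau;\cdot)$ is $\pi$-integrable.

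**P4 (Unique minimum).** For $s\in\mathbb S$, the function $h(s;\cdot)$ has exactly one critical point $\bar\theta(s)$, which is its unique global minimizer.

We call a surrogate *admissible* if it satisfies (1), P1, P2 and P4. It is *convex polynomial* if, in addition, $\psi$ and $\phi$ are polynomials and each $g(\cdot,z;\tau)$ is convex.

When $f(\cdot;z)$ is differentiable at $\tau$, we denote its gradient by $\xi(\tau;z)$. By (1), this is also the gradient of $g(\cdot,z;\tau)$ at $\tau$.

### 2.2 Incremental MM algorithm

**Algorithm 1.** Given $s_0\in\mathbb S$ and independent observations $z_n\sim\pi$, set $\theta_0=\bar\theta(s_0)$ and
$$s_n=(1-\gamma_n)s_{n-1}+\gamma_n\bar S(\theta_{n-1};z_n),\qquad \theta_n=\bar\theta(s_n).$$

This is well defined for every admissible surrogate. Throughout, the steps $\gamma_n\in(0,1)$ are deterministic and nonincreasing, with $\gamma_n\to0$ and $\sum\gamma_n=\infty$.

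## 3 Lower bounds for the incremental stochastic MM algorithm

### 3.1 Hidden regularity and non-existence of integrable surrogates

**Assumption 1 (Gradients in every direction, at $\tau$).** The gradient $\xi(\tau;z)$ exists almost surely, and $\pi\{\langle v,\xi(\tau;z)\rangle>0\}>0$ for every $v\ne0$.

Admissible surrogates need not be convex or twice differentiable. Nevertheless, P2 and P4 force weak forms of both properties.

**Proposition 1.** *Let the surrogate be admissible, and let Assumption 1 hold at $\theta^\circ$.*

*(a) For every $\epsilon>0$ there is a ball around $\theta^\circ$ such that, for all $q,\theta$ in it and all $s\in\mathbb S$,*
$$h(s;\theta)\ge h(s;q)+\langle\nabla h(s;q),\theta-q\rangle-\epsilon\,|\nabla h(s;q)|\,|\theta-q|.\tag{2}$$

*(b) For Lebesgue-almost every $\tau$ near $\theta^\circ$, as $\theta\to\tau$ and uniformly in $s$,*
$$h(s;\theta)-h(s;\tau)-\langle\nabla h(s;\tau),\theta-\tau\rangle=(1+|s|)\,O(|\theta-\tau|^2)+|\nabla h(s;\tau)|\,o(|\theta-\tau|).$$

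Inequality (2) resembles Poliquin's primal-lower-nice condition [15].

We use $\beta=0$ for jumps and $\beta=1$ for kinks. Given $\kappa\in(0,1)$ and a unit vector $v$, let $A(\tau,v,\delta)$ be the set of $z$ for which $|\xi(\tau;z)|\le1/\kappa$ and
$$f(\theta;z)-f(\tau;z)-\langle\xi(\tau;z),\theta-\tau\rangle\ge\kappa\delta^\beta\quad\text{whenever }|\theta-\tau-\delta v|\le\kappa\delta .$$
We assume that these sets are jointly measurable. The condition
$$\pi(A(\tau,v,\delta))\ge\kappa\delta\quad\text{for all }0<\delta\le\kappa\tag{3}$$
says that a move of length $\delta$ crosses a singularity with probability at least of order $\delta$.

**Theorem 1 (Non-existence).** *Suppose that, at every $\tau$ in a nonempty open set $O$, Assumption 1 holds and (3) holds for some $v$ and $\kappa$. Then every admissible surrogate satisfies, for almost every $\tau\in O$,*
$$\liminf_{M\to\infty}M^{1/(2-\beta)}\,\pi\{|\bar S(\tau;z)|\ge M\}>0 .$$
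*In particular, no surrogate satisfies (1) and P1–P4, whatever the dimension $D$.*

### 3.2 Freezing of the incremental stochastic MM algorithm

We now drop P3 and run the algorithm.

**Assumption 2 (Singularities in every direction).** For each compact subset of $\mathbb T$ there is $\kappa$ such that, for every $\tau$ in it, $|\xi(\tau;z)|\le1/\kappa$ almost surely and (3) holds for every unit vector $v$.

Define
$$\chi_0(\gamma)=\gamma,\qquad\chi_1(\gamma)=\frac1{\log(e/\gamma)},\qquad\Sigma_\beta=\sum_{n\ge1}\gamma_n\chi_\beta(\gamma_n).$$

**Theorem 2 (Freezing).** *Let Assumption 1 hold on $\mathbb T$ and let Assumption 2 hold. Let the surrogate be admissible if $\beta=0$, and convex polynomial if $\beta=1$.*

*(a) For every $s_0$ and $r>0$ there is a constant $C$, independent of the step sizes, such that*
$$\mathbb P\Big(\sup_n|\theta_n-\theta_0|\ge r\Big)\le C\,\{\chi_\beta(\gamma_1)+\Sigma_\beta\}.$$

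*(b) Let $\Sigma_\beta<\infty$, and let $\pi'$ be a law equivalent to $\pi$ that also satisfies Assumption 2. Suppose that $\theta_n\to\theta'\in\mathbb T$ with positive probability under $\pi'$. Then, under $\pi$,*
$$\mathbb P\Big(\limsup_n|\theta_n-\theta'|\le r\Big)>0\quad\text{for every }r>0.$$

For jumps and $\gamma_n=\gamma_1n^{-\alpha}$ with fixed $\alpha>1/2$, part (a) says that the iterates stay near their initial value forever, with probability $1-O(\gamma_1)$.

**A speed limit over blocks.** Fix $\lambda\in(0,1]$ and put
$$n_i=\min\Big\{n\ge 0:\sum_{j\le n}\gamma_j\ge i\lambda\Big\},\qquad I_i=\{n_i+1,\dots,n_{i+1}\},\qquad\bar\gamma_i=\gamma_{\max(n_i,1)}.$$
Once $\bar\gamma_i\le\lambda/2$, we have, for every nonnegative increasing function $\chi$,
$$\frac\lambda2\le\sum_{j\in I_i}\gamma_j\le\frac{3\lambda}2,\qquad\chi(\bar\gamma_{i+1})\le\frac2\lambda\sum_{j\in I_i}\gamma_j\chi(\gamma_j).\tag{4}$$

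Interpolate $(s_n)$ linearly to real times and set $\theta(t)=\bar\theta(s(t))$. Let $\rho_i$ be the diameter of $\{\theta_n:n_i\le n\le n_{i+1}\}$. For $t\in[n_{i+1},n_{i+2}]$, let $\rho_{i+1}(t)$ be the diameter of $\{\theta_n:n_{i+1}\le n\le t\}\cup\{\theta(t)\}$. Write $\xi_j=\xi(\theta_{j-1};z_j)$.

**Proposition 2.** *In the setting of Theorem 2, every $\theta^\circ\in\mathbb T$ is the centre of a closed ball $B$ with the following property. Given $\lambda,\varepsilon\in(0,1]$, there are constants $C$ and $\gamma^*\le\lambda/2$, independent of the step sizes, such that for each $i$ with $\bar\gamma_i\le\gamma^*$ there is a random variable $\zeta_i\ge0$ with*
$$\|\zeta_i\|_{L^2}\le\begin{cases}C\bar\gamma_i,&\beta=0,\\ C\bar\gamma_i^{1/2}\chi_1(\bar\gamma_i),&\beta=1.\end{cases}$$
*Almost surely, for every $t\in[n_{i+1},n_{i+2}]$ such that $B$ contains $\theta(t)$ and all $\theta_n$ with $n_i\le n\le t$,*
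$$\rho_{i+1}(t)\le\varepsilon\rho_i+\zeta_i+C\beta\mu\,\chi_1(\bar\gamma_i),\qquad\mu=\max_{n_i<j\le\lceil t\rceil}\big|\mathbb E[\xi_j\mid\mathcal F_{j-1}]\big|.\tag{5}$$
*The same holds, with uniform constants, if the independent observations have law $\pi'$ up to a deterministic time and law $\pi$ afterwards.*

## 4 An application to sparse and Laplace MoE models

### 4.1 Models and inconsistency

The covariate $x$ satisfies $|x|\le1$ and $\mathbb E[xx^\top]\succ0$. In Examples 1 and 2, $\mathbb T=\mathbb R^T$.

**Example 1 (Top-$k$ routers).** Let $2\le k<K$. The gate $\mathsf g$ applies the softmax to the $k$ largest of the logits $w_1,\dots,w_K$ and gives the other experts weight zero. The experts are the known distributions $\mathsf e_l(y)=(1+\mathbf 1\{y=l\})/(K+1)$ on $\{1,\dots,K\}$. With $u$ standard Gaussian and independent of $x$, the observation is $z=(x,u,y)$, and
$$p_\theta(y\mid x,u)=\frac{1+\mathsf g_y}{K+1},\qquad f(\theta;z)=-\log p_\theta(y\mid x,u).$$
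We consider two routers.

- (a) The noisy top-$k$ router of [3] with unit noise: $w_l=u_l+\theta_l^\top x$, with $\theta_K=0$.
- (b) A three-expert router with $k=2$ and logits $(w,-w,0)$, where $w=u+\theta^\top x$.

**Example 2 (One Laplace expert).** Here $y=\theta^{*\top}x+e$, where $e$ is standard Laplace and independent of $x$, and $f(\theta;z)=|y-\theta^\top x|$.

**Example 3 (Softmax-gated models with all parameters learned).** The loss is the negative log-likelihood, and the conditional density of the real response under $\pi$ is positive and continuous. The experts are either Laplace experts with free intercepts, or Gaussian experts whose means are one-hidden-layer ReLU networks with free biases.

**Proposition 3.** *Assumptions 1 and 2 hold in Example 2 with $\beta=1$. They hold in Example 1 with $\beta=0$, for any conditional law of $y$ whose probabilities are bounded below.*

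*In Example 3, the hypotheses of Theorem 1 hold with $\beta=1$ at every parameter with nonsingular Fisher information. In the ReLU case, we also require a unit with nonzero output weight whose activation hyperplane meets an open set on which $x$ has a positive continuous density.*

In Example 1, this includes labels that are independent of the router noise. The objective is then a Gaussian convolution, so freezing occurs even when the objective is smooth.

We call the algorithm *consistent at $\theta^*$* if $\theta_n\to\theta^*$ almost surely when the data follow the model with parameter $\theta^*$. In Examples 1 and 2, the model laws are mutually equivalent. Theorem 2(b) therefore gives the following.

**Corollary 1.** *Fix an initial value. In Example 1, if $\sum\gamma_n^2<\infty$, every admissible surrogate is consistent at no more than one parameter value. In Example 2, the same holds for every convex polynomial surrogate if $\Sigma_1<\infty$.*

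### 4.2 Rate of convergence for a Laplace expert

The steps $\gamma_1/n$ make $\Sigma_1$ diverge, but only slowly.

**Theorem 3 (Polylogarithmic rate).** *In Example 2, fix a convex polynomial surrogate, an initial value and $\gamma_n=\gamma_1/n$. For Lebesgue-almost every $\theta^*$, there is $\nu<\infty$ such that*
$$\limsup_n\,(\log n)^\nu\,|\theta_n-\theta^*|=\infty\quad\text{almost surely}.$$

By comparison, the batch least absolute deviations estimator converges at rate $n^{-1/2}$ [17].

### 4.3 Matching quadratic surrogates

Up to a term constant in $\theta$, consider
$$g(\theta,z;\tau)=\langle\xi(\tau;z),\theta-\tau\rangle+\tfrac12\,\ell(\tau;z)\,|\theta-\tau|^2,\tag{6}$$
where
$$\ell=\frac2{\operatorname{dist}(u+\tau^\top x,\mathbb Z)^2}\ \text{ in Example 1(b)},\qquad\ell=1+\frac1{|y-\tau^\top x|}\ \text{ in Example 2}.$$
Using the distance to the integers, rather than to $0$, makes the tails of $\ell$ uniform in $\tau$. Where these quantities are undefined, set $\xi=0$ and $\ell=1$.

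**Theorem 4 (Sharpness).** *The surrogates (6) are convex polynomial. Algorithm 1 with these surrogates is consistent at every $\theta^*$, from every initial value:*

*(a) in Example 1(b), if $\sum\gamma_n^2=\infty$ and $\sum\gamma_n^4<\infty$;*

*(b) in Example 2, if $\Sigma_1=\infty$ and $\sum\gamma_n^2<\infty$.*

*In both examples, stochastic gradient descent is consistent whenever $\sum\gamma_n^2<\infty$.*

### 4.4 Why do the usual step sizes fail?

The following heuristic explains the two series. An observation whose singularity lies at distance $\delta$ forces a curvature of order $\delta^{\beta-2}$ on a quadratic majorizer. The algorithm remembers about $1/\gamma_n$ observations, and the closest singularity among them is at distance about $\gamma_n$. The average curvature is therefore $1/\chi_\beta(\gamma_n)$, and the effective step is $\gamma_n\chi_\beta(\gamma_n)$. Theorem 2 shows that the other surrogates it covers cannot avoid this loss.

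## 5 Conclusion and future investigation

Requiring a tangent majorizer for each observation limits the framework of [1]. Kinks cost a logarithmic factor in the step size for convex polynomial surrogates, and jumps reverse the condition $\sum\gamma_n^2<\infty$ for all surrogates. These bounds do not apply to the smooth models treated in [1], to smoothed losses, or to methods that majorize only the expected loss [10].

Two questions remain open. We do not know whether the kink case of Theorem 2 holds for all admissible surrogates. Also, unlike Theorem 1, Theorem 2 needs singularities in every direction. It therefore does not cover joint updates of a router and smooth parameters, such as expert coefficients or the scale of a noiseless router.

---

# Supplementary Materials

## A Proofs of main results

We begin with two lemmas, proved in Appendix B. The first is a form of the comparison between successive surrogate minima used in [9]. Put
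$$G_j=g(\cdot,z_j;\theta_{j-1})-g(\theta_{j-1},z_j;\theta_{j-1}).$$

**Lemma 1.** *For an admissible surrogate, $\bar\theta$ is continuous. Let $N\ge0$ and $a_j=\gamma_j\prod_{N<l\le j}(1-\gamma_l)^{-1}$. For real $t>N$,*
$$h(s_N;\theta(t))-h(s_N;\theta_N)+\sum_{N<j\le\lceil t\rceil}a_j^t\,G_j(\theta(t))\le0.\tag{7}$$
*Here $a_j^t=a_j$ for $j\le t$, and $0<a^t_{\lceil t\rceil}\le a_{\lceil t\rceil}$.*

If $N=n_i$ and $\bar\gamma_i\le\lambda/2$, then (4) gives $\gamma_j\le a_j\le e^6\gamma_j$ on $I_i\cup I_{i+1}$.

**Lemma 2.** *In the setting of Theorem 2, let $\kappa$ be the constant of Assumption 2 on a compact neighbourhood of $\theta^\circ$. There are $c>0$ and a closed ball $B$ in this neighbourhood, centred at $\theta^\circ$ and of diameter at most $\kappa$, with the following property. For $\tau\in B$, almost every $z$ and all $\theta\in B$,*
$$R(\theta):=g(\theta,z;\tau)-g(\tau,z;\tau)-\langle\xi(\tau;z),\theta-\tau\rangle+(1-\beta)\tfrac5\kappa|\theta-\tau|\ \ge\ 0.$$
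*Suppose moreover that $p=\tau+\varrho v\in B$ with $|v|=1$, that $|\theta-p|\le\kappa\varrho/2$, and that $z\in A(\tau,v,\delta)$ with $0<\delta\le\varrho$. Then $R(\theta)\ge c\varrho^{1+\beta}/\delta$.*

We write $R_j$ for $R$ at $(\tau,z)=(\theta_{j-1},z_j)$.

### A.1 Proof of Proposition 1

The set $\{\nabla h(s;\theta^\circ):s\in\mathbb S\}$ is convex and contains $\xi(\theta^\circ;z)$ almost surely. By Assumption 1, it lies in no half-space $\{\langle v,\cdot\rangle\le0\}$, so $0$ is an interior point. Hence $\theta^\circ=\bar\theta(s^\circ)$ for some $s^\circ\in\mathbb S$, and the $D\times T$ Jacobian $\nabla\phi(\theta^\circ)$ has rank $T$.

Choose a matrix $Q$ with $\nabla\phi(\theta^\circ)^\top Q=I$. For $q$ near $\theta^\circ$, define
$$Q_q=Q(\nabla\phi(q)^\top Q)^{-1},\qquad s(q,p)=s^\circ+Q_q\{p-\nabla h(s^\circ;q)\}.$$
Then $\nabla h(s(q,p);q)=p$. Since $\mathbb S$ is open, there is $p_0>0$ such that $s(q,p)$ stays in a compact subset of $\mathbb S$ for $|p|\le p_0$ and $q$ near $\theta^\circ$.

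**(a) Approximate convexity.** Let $G=\nabla h(s;q)$. If $G=0$, then (2) follows from P4. Otherwise put $p=-p_0G/|G|$ and $s'=s(q,p)$. The point $(p_0s+|G|s')/(p_0+|G|)$ belongs to $\mathbb S$, and its surrogate is critical at $q$. By P4,
$$p_0\{h(s;\theta)-h(s;q)\}\ge-|G|\{h(s';\theta)-h(s';q)\}.$$
On a small enough ball, uniform continuity of $\nabla\psi$ and $\nabla\phi$ gives, for all such $s'$,
$$h(s';\theta)-h(s';q)\le\langle p,\theta-q\rangle+\epsilon p_0|\theta-q|.$$
Combining the two inequalities proves (2).

**(b) Second-order bound.** The map $U=Q^\top\phi$ is a $C^1$ diffeomorphism from a neighbourhood of $\theta^\circ$ onto a ball. Let $H=h(s^\circ;\cdot)\circ U^{-1}$ and $s_q=s(q,0)$. The function $h(s_q;\cdot)\circ U^{-1}$ is $H$ plus a linear function, and it is minimized at $U(q)$. Thus $H$ has a supporting hyperplane at every point, so it is convex. By Alexandrov's theorem (Lemma 3), for almost every $\tau$,
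$$0\le h(s_\tau;\theta)-h(s_\tau;\tau)=O(|\theta-\tau|^2).$$

Fix such a $\tau$. If $\nabla\phi(\tau)^\top e=0$ and $|e|$ is small, both $s_\tau+e$ and $s_\tau-e$ belong to $\mathbb S$ and have minimizer $\tau$. Therefore
$$|\langle e,\phi(\theta)-\phi(\tau)\rangle|\le h(s_\tau;\theta)-h(s_\tau;\tau).$$
By scaling, $\langle e,\phi(\theta)-\phi(\tau)\rangle=|e|\,O(|\theta-\tau|^2)$ for every $e$ in this kernel.

Any $s$ can be written as $s_\tau+Q_\tau G+e$, with $G=\nabla h(s;\tau)$, $e$ in the kernel and $|e|\le C(1+|s|)$. Finally,
$$\langle Q_\tau G,\phi(\theta)-\phi(\tau)\rangle=\langle G,\theta-\tau\rangle+|G|\,o(|\theta-\tau|).$$
Adding the three contributions proves (b). ∎

### A.2 Proof of Theorem 1

Cover $O$ by countably many neighbourhoods given by Proposition 1. For almost every $\tau\in O$, apply (1) and Proposition 1(b) at $\theta=\tau+\delta v$. For almost every $z\in A(\tau,v,\delta)$,
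$$\kappa\delta^\beta\le C(1+|\bar S(\tau;z)|)\delta^2+o(\delta),$$
where $o(\delta)$ is uniform in $z$. So, for all small $\delta$, we have $|\bar S(\tau;z)|\ge c\delta^{\beta-2}$ with probability at least $\kappa\delta$. This is the stated tail bound, and the tail is not integrable. ∎

### A.3 Proof of Proposition 2

Take $B$ from Lemma 2. If two laws are involved, use a $\kappa$ valid for both. Write $\bar\gamma=\bar\gamma_i$, and let $J\ge1$ be an integer chosen below. Constants may depend on $\lambda$ and $\varepsilon$, but not on $i$, $J$, the step sizes or the scale $r$. Define the average distance
$$d(\theta)=\frac{\sum_{j\in I_i}\gamma_j|\theta-\theta_{j-1}|}{\sum_{j\in I_i}\gamma_j}.$$

**Step 1: the exceptional events.** Fix $r\in2^{\mathbb Z}$ and set $\sigma=\varepsilon r/32$. Take a maximal $(\kappa\sigma/2)$-separated subset of $B$. Let $\mathcal N$ consist of its points within distance $2r$ of $\theta_{n_i}$. This set is $\mathcal F_{n_i}$-measurable and has at most $C$ elements.

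For $p\in\mathcal N$ and $j\in I_i$, write $p-\theta_{j-1}=\varrho_jv_j$ with $|v_j|=1$, and set
$$X_j=\mathbf 1\{\theta_{j-1}\in B,\ \varrho_j\ge\sigma\}\sum_{m=0}^{J-1}2^m\,\mathbf 1\{z_j\in A(\theta_{j-1},v_j,2^{-m}\varrho_j)\}.$$
Then $0\le X_j\le2^J$. When $\theta_{j-1}\in B$, condition (3) gives
$$\mathbb E[X_j\mid\mathcal F_{j-1}]\ge\kappa J(\varrho_j-\sigma).\tag{8}$$
Let $E_1(r)$ be the event that, for some $p\in\mathcal N$,
$$\sum_{j\in I_i}\gamma_j\mathbb E[X_j\mid\mathcal F_{j-1}]\ge\kappa J\lambda\sigma\quad\text{and}\quad\sum_{j\in I_i}\gamma_jX_j\le\frac{\kappa J\lambda\sigma}4 .$$
Lemma 4(a), applied to $\gamma_jX_j/(2^J\bar\gamma)$, gives
$$\mathbb P(E_1(r))\le C\exp\{-cr/(2^J\bar\gamma)\}.\tag{9}$$

**Step 2: the cost of moving.** Let $t$ be as in the proposition. We may assume $\rho_{i+1}(t)>\varepsilon\rho_i$, since otherwise (5) holds. Choose $r\in2^{\mathbb Z}$ with $r/2<\rho_i+\rho_{i+1}(t)\le r$. All the points defining these two diameters are within distance $r$ of one another, and $\rho_{i+1}(t)\ge\varepsilon r/4=8\sigma$.

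Since $|\theta-\theta'|\le d(\theta)+d(\theta')$, one of the points $\theta=\theta(t')$ defining $\rho_{i+1}(t)$ satisfies $d(\theta)\ge4\sigma$. Choose $p\in\mathcal N$ within distance $\kappa\sigma/2$ of $\theta$. Then $d(p)\ge3\sigma$, so (4) and (8) give the first inequality in the definition of $E_1(r)$.

Apply Lemma 2 to the largest $m$ contributing to $X_j$. This gives $R_j(\theta)\ge c\sigma^\beta X_j$. Hence, outside $E_1(r)$,
$$\sum_{j\in I_i}\gamma_jR_j(\theta)\ge c_1Jr^{1+\beta}.\tag{10}$$
On the other hand, use (7) with $N=n_i$ at time $t'$. Its first difference is nonnegative and every $R_j(\theta)$ is nonnegative, so
$$\sum_{j\in I_i}\gamma_jR_j(\theta)\le\sum_{n_i<j\le\lceil t'\rceil}a_j^{t'}\Big\{\langle\xi_j,\theta_{j-1}-\theta\rangle+(1-\beta)\frac{5r}\kappa\Big\}.\tag{11}$$

**Step 3: jumps.** The right side of (11) is at most $C_1r$. Fix $J>C_1/c_1$. Then (10) is impossible, so $E_1(r)$ occurs. Set $\zeta_i=\sum_{r\in2^{\mathbb Z}}r\mathbf 1_{E_1(r)}$. We obtain $\rho_{i+1}(t)\le r\le\zeta_i$. By (9) and Minkowski's inequality, $\|\zeta_i\|_{L^2}\le C\bar\gamma$.

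**Step 4: kinks.** Take $J=\lceil\frac14\log_2(1/\bar\gamma)\rceil$. For each fixed $r$, put
$$\tilde\xi_j=(\xi_j-\mathbb E[\xi_j\mid\mathcal F_{j-1}])\,\mathbf 1\{\theta_{j-1}\in B,\ |\theta_{j-1}-\theta_{n_i}|\le r\},$$
and define, for $n_i\le n\le n_{i+2}$, the martingales
$$M_n=\sum_{n_i<j\le n}a_j\tilde\xi_j,\qquad M_n'=\frac1r\sum_{n_i<j\le n}a_j\langle\tilde\xi_j,\theta_{j-1}-\theta_{n_i}\rangle .$$
Their increments are bounded by $C\gamma_j$, and $\sum\gamma_j^2\le C\bar\gamma$ over the two blocks. Let $E_2(r)$ be the event $\max_n(|M_n|+|M'_n|)\ge c_1Jr/2$. By Lemma 4(b),
$$\mathbb P(E_2(r))\le C\exp(-cJ^2r^2/\bar\gamma).$$

The right side of (11) is at most $C\mu r+r\max_n(|M_n|+|M_n'|)$. Indeed, a reduced last weight only produces a convex combination of consecutive martingale values. Outside $E_1(r)\cup E_2(r)$, comparison with (10) gives $r\le C\mu/J$.

Thus (5) holds with $\zeta_i=\sum_r r\mathbf 1_{E_1(r)\cup E_2(r)}$, and
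$$\|\zeta_i\|_{L^2}\le C(\bar\gamma^{3/4}+\bar\gamma^{1/2}/J)\le C\bar\gamma^{1/2}\chi_1(\bar\gamma).\qquad∎$$

### A.4 Proof of Theorem 2

Use Proposition 2 with $\varepsilon=1/2$ and $\mu\le1/\kappa$. Put
$$Z_i=\sum_{m\ge i}\{\zeta_m+C\beta\chi_1(\bar\gamma_m)/\kappa\},\qquad\text{so that}\qquad\mathbb EZ_i\le C\sum_{m\ge i}\chi_\beta(\bar\gamma_m).$$
Let $t\in[n_m,n_{m+1}]$ with $m>i$. Suppose that $B$ contains $\theta(t)$ and all $\theta_n$ with $n_i\le n\le t$. Summing (5) shows that $L=\rho_i+\dots+\rho_{m-1}+\rho_m(t)$ satisfies $L\le\rho_i+L/2+Z_i$. Hence
$$|\theta(t)-\theta_{n_i}|\le2\rho_i+2Z_i.\tag{12}$$
In both parts we may assume that $r$ is smaller than the radius of $B$.

**Part (a).** Take $\theta^\circ=\theta_0$. By P4,
$$m_0=\min_{|\theta-\theta_0|=r/8}\{h(s_0;\theta)-h(s_0;\theta_0)\}>0 .$$
Suppose that $\gamma_1\le\lambda/2$ and that the continuous path $\theta(t)$ first reaches this sphere at a time $t\le n_1$. Lemma 2 gives $G_j(\theta(t))\ge-Cr$. Then (7) gives $m_0\le Cr\lambda$, with $C$ independent of $\lambda$. Fix $\lambda$ small enough to exclude this. It follows that $\rho_0\le r/4$.

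If $\gamma_1>\gamma^*$, the claim is trivial for large $C$. Otherwise, apply (12) at the first time the path reaches distance $r$ from $\theta_0$. This time can be finite only if $Z_0\ge r/4$. Markov's inequality and (4) give the bound.

**Part (b).** Take $\theta^\circ=\theta'$ and $\lambda=1$. Let $p'>0$ be the probability of convergence to $\theta'$ under $\pi'$. Let $\mathbb P_i$ be the law under which the observations follow $\pi'$ up to time $n_{i+1}$ and $\pi$ afterwards.

For large $i$, with $\mathbb P_i$-probability at least $p'/2$, all $\theta_n$ with $n_i\le n\le n_{i+1}$ lie within distance $r/8$ of $\theta'$. On this event, (12) shows that the path can later reach distance $r$ from $\theta'$ only if $Z_i\ge3r/16$. By (4) and $\Sigma_\beta<\infty$, the probability of this tends to zero.

So, for some $i$, the iterates eventually remain within distance $r$ of $\theta'$ with positive $\mathbb P_i$-probability. Since $\mathbb P_i\ll\mathbb P$, the same event has positive $\mathbb P$-probability. ∎

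### A.5 Proof of Theorem 3

We show that beating a fixed power of $1/\log n$ forces an error $o(n^{-1/2})$, and then exclude this.

**Step 1: a dichotomy.** Take $\theta^\circ=\theta^*$, $\lambda=1$, $q=e^{-1/(2\gamma_1)}$ and $\varepsilon=q(1-q)/4$. Then $n_i^{-1/2}\asymp\bar\gamma_i^{1/2}\asymp q^i$ and $\chi_1(\bar\gamma_i)\asymp1/i$. Hence $\sum_i\mathbb E(\zeta_i/q^i)^2<\infty$, and $\zeta_i=o(q^i)$ almost surely. Also $|\mathbb E\,\xi(\tau;z)|\le|\tau-\theta^*|$, because $|\mathbb E\operatorname{sgn}(e+\Delta)|\le|\Delta|$.

Work on the event $\mathcal E=\{|\theta_n-\theta^*|=O((\log n)^{-\nu})\}$, with $\nu>1$. There $L_i=\sum_{m\ge i}\rho_m=O(i^{1-\nu})$, and $|\theta_n-\theta^*|\le L_i$ for $n\ge n_i$. By (5), for large $i$,
$$\rho_i\le\varepsilon\rho_{i-1}+C_2L_{i-1}/i+o(q^i),$$
with a deterministic constant $C_2$.

Suppose that $L_i/q^i$ does not tend to zero. Then there are $c>0$ and arbitrarily large $i$ with
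$$L_i\ge cq^i\quad\text{and}\quad L_i\ge qL_{i-1}/2.\tag{13}$$
Otherwise, for every $c$, eventually $L_i/q^i\le\max(c,\frac12L_{i-1}/q^{i-1})$, which forces convergence to zero.

At an index satisfying (13), the ratios $\omega_i=\rho_i/L_i\in[0,1]$ obey
$$\omega_i\le\frac{1-q}2\,\omega_{i-1}+\frac{2C_2}{qi}+\frac{o(q^i)}{L_i}.\tag{14}$$
For large $i$ the right side is at most $1-q$. Thus $L_{i+1}\ge qL_i$, and (13) holds at $i+1$. By induction, (13) and (14) hold at all large indices.

Now (14) gives $\omega_i\to0$. Since $L_{i+1}=(1-\omega_i)L_i$, the ratio $q^i/L_i$ decays geometrically. Using (14) again gives $\limsup_i i\omega_i\le4C_2/q$. Hence $L_i\ge i^{-5C_2/q}$ eventually, which is impossible if $\nu>1+5C_2/q$. For such $\nu$, therefore, $\sqrt n\,|\theta_n-\theta^*|\to0$ almost surely on $\mathcal E$.

**Step 2: superefficiency is exceptional.** This is Le Cam's principle [16], for which we give a direct argument. The likelihood ratio of two standard Laplace laws shifted by $\Delta$ has second moment
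$$\tfrac23e^{|\Delta|}+\tfrac13e^{-2|\Delta|}=1+O(\Delta^2).$$
By Cauchy–Schwarz, $\mathbb P_{\theta+v/\sqrt n}(E)^2\le C\,\mathbb P_\theta(E)$ for $E\in\mathcal F_n$ and $|v|\le1$. Put $p_n(\theta)=\mathbb P_\theta(\sqrt n|\theta_n-\theta|\le\epsilon)$. Then
$$\int_{|v|\le1}p_n(\theta+v/\sqrt n)^2\,dv\le C\int\mathbb P_\theta\big(|\sqrt n(\theta_n-\theta)-v|\le\epsilon\big)\,dv\le C\epsilon^T .$$
Integrating over $\theta$ gives $\int_{B'}p_n^2\le C_{B'}\epsilon^T$ for every ball $B'$.

The function $p(\theta)=\mathbb P_\theta(\sqrt n|\theta_n-\theta|\to0)$ is at most $\liminf_np_n(\theta)$. Fatou's lemma, followed by $\epsilon\to0$, gives $p=0$ almost everywhere. Thus $\mathcal E$ is a null event for almost every $\theta^*$. ∎

### A.6 Proof of Theorem 4

**Admissibility.** Take $\psi=0$, $\phi(\theta)=(\theta,|\theta|^2/2)$, $\bar S=(\xi-\ell\tau,\ell)$ and $\mathbb S=\mathbb R^T\times(0,\infty)$. Then P1, P2 and P4 hold. Let $w$ be the logit or residual at $\tau$, and $w'$ its value at $\theta$. We have $|w'-w|\le|\theta-\tau|$.

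In Example 2, (1) follows from the classical bound $|w'|\le w'^2/(2|w|)+|w|/2$.

In Example 1(b), the loss is a function $\varphi(w)$ with oscillation at most $\log2$. On each half-line, $|\varphi'|\le1/4$ and $\varphi''\le1$. Since $\ell\ge8$, Taylor's theorem gives (1) when $w'$ has the sign of $w$. Otherwise $|w'-w|\ge\delta:=\operatorname{dist}(w,\mathbb Z)$, with $\delta\le1/2$, and
$$\varphi(w')-\varphi(w)-\varphi'(w)(w'-w)\le\log2+\frac{|w'-w|}4\le\frac{(w'-w)^2}{\delta^2}.$$

With $\ell_n=\ell(\theta_{n-1};z_n)$, the algorithm becomes
$$b_n=(1-\gamma_n)b_{n-1}+\gamma_n\ell_n,\qquad\theta_n=\theta_{n-1}-\eta_n\xi_n,\qquad\eta_n=\gamma_n/b_n .$$
Note that $b_n\ge\min(b_0,1)$. The residual in Example 2 has a bounded density. In Example 1(b), the density of $w$ modulo $1$ is bounded above and below, uniformly in $\tau$. Hence, for $M\ge1$,
$$\mathbb P(\ell_n>M\mid\mathcal F_{n-1})\le CM^{-1/(2-\beta)},\tag{15}$$
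and in Example 1(b) the left side is also at least $cM^{-1/2}$.

**The effective steps are square summable.** In Example 2 this follows from $\eta_n\le C\gamma_n$. In Example 1(b), take $\lambda=1$ and $Y_i=\max_{j\in I_i}\gamma_j\ell_j$. For large $i$ and $n\in I_{i+1}$, we have $b_n\ge c\max(1,Y_i)$. For $M\ge1$,
$$\mathbb P(Y_i\le M)\le\exp\Big(-c\sum_{j\in I_i}\sqrt{\gamma_j/M}\Big)\le\exp\big(-c/\sqrt{\bar\gamma_iM}\big).$$
Thus $\mathbb E\max(1,Y_i)^{-2}\le C\bar\gamma_i^2$, and $\mathbb E\sum_{n\in I_{i+1}}\eta_n^2\le C\bar\gamma_i^3$. This is summable by (4) and $\sum\gamma_n^4<\infty$.

**The series $\sum\gamma_n/b_{n-1}$ diverges.** Fix $n$ and let $\Gamma_j=-\sum_{j<l\le n}\log(1-\gamma_l)$. Then
$$b_n\le b_0+\sum_{j\le n}\gamma_je^{-\Gamma_j}\ell_j,\qquad\sum_{j\le n}\gamma_je^{-\Gamma_j/2}\le2 .$$
The second bound follows by telescoping from $\gamma\le2(1-\sqrt{1-\gamma})$.

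By (15), for $a\le1$, the expectation $\mathbb E\min(1,a\ell_j)$ is at most $C\sqrt a$ if $\beta=0$, and at most $Ca\log(e/a)$ if $\beta=1$. Since $\gamma_j\ge\gamma_n$, for $M\ge1$ we obtain
$$\mathbb P(b_n\ge b_0+M)\le\sum_{j\le n}\mathbb E\min\Big(1,\frac{\gamma_je^{-\Gamma_j}\ell_j}M\Big)\le\begin{cases}C(M\gamma_n)^{-1/2},&\beta=0,\\ CM^{-1}\log(eM/\gamma_n),&\beta=1.\end{cases}$$
So the sequence $b_n\chi_\beta(\gamma_n)$ is tight. Given $\epsilon>0$, choose $M$ with $\mathbb P(b_{n-1}\chi_\beta(\gamma_n)>M)\le\epsilon$ for all $n$. For the event $E=\{\sum\gamma_n/b_{n-1}\le m\}$,
$$m\ge\mathbb E\Big[\mathbf 1_E\sum_n\frac{\gamma_n}{b_{n-1}}\Big]\ge\sum_n\frac{\gamma_n\chi_\beta(\gamma_n)}M\,(\mathbb P(E)-\epsilon)_+ .$$
Since $\Sigma_\beta=\infty$, we get $\mathbb P(E)\le\epsilon$. Both $\epsilon$ and $m$ are arbitrary, so the series diverges almost surely.

**The drift has the correct sign.** Let $\Lambda$ be the conditional expectation of $\langle\xi(\tau;z),\tau-\theta^*\rangle$, given $(x,u)$ in Example 1(b) and given $(x,|w|)$ in Example 2. These conditioning variables determine $\ell$.

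In Example 2, with $\Delta=(\theta^*-\tau)^\top x$, direct calculation gives $\Lambda=|\Delta|\tanh\min(|w|,|\Delta|)$.

In Example 1(b), let $w^*$ and $\mathsf g^*$ be the true logit and gate. By symmetry, take $w>0$, and put $p=1/(1+e^{-w})>1/2$. Then
$$\Lambda=(w-w^*)\,\frac{p(1-p)}4\Big\{\frac{1+\mathsf g_3^*}{2-p}-\frac{1+\mathsf g_1^*}{1+p}\Big\}.$$
If $w^*>0$, the expression in braces equals $3(p-\mathsf g_1^*)/\{(2-p)(1+p)\}$, which has the sign of $w-w^*$. If $w^*<0$, then $\mathsf g_1^*=0$, and the expression is at least $1/(2-p)-1/(1+p)>0$.

Thus $\Lambda\ge0$ in both examples. Now let $\tau$ range over a compact set not containing $\theta^*$. For small $c$, the event $\{|(\tau-\theta^*)^\top x|\ge c,\ w\in[1/4,3/4]\}$ has probability bounded below. On it, $\Lambda$ is bounded away from zero and $\ell$ is bounded. So, whenever $\theta_{n-1}$ lies in that compact set,
$$\mathbb E[\eta_n\Lambda_n\mid\mathcal F_{n-1}]\ge c\gamma_n/b_{n-1}.\tag{16}$$

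**Convergence.** For $V_n=|\theta_n-\theta^*|^2$,
$$\mathbb E[V_n\mid\mathcal F_{n-1}]\le V_{n-1}-2\mathbb E[\eta_n\Lambda_n\mid\mathcal F_{n-1}]+\mathbb E[\eta_n^2\mid\mathcal F_{n-1}].$$
By Lemma 5, $V_n$ converges and $\sum_n\mathbb E[\eta_n\Lambda_n\mid\mathcal F_{n-1}]<\infty$ almost surely. A positive limit would contradict (16) and the divergence of $\sum\gamma_n/b_{n-1}$. Hence $\theta_n\to\theta^*$. The same argument with $\eta_n=\gamma_n$ proves the claim for stochastic gradient descent. ∎

## B Technical proofs

### B.1 Proof of Lemma 1

On the boundary of a small ball around $\bar\theta(s)$, the function $h(s;\cdot)$ exceeds its value at the centre. This persists for $s'$ near $s$. Thus $h(s';\cdot)$ has a critical point inside the ball, which is $\bar\theta(s')$ by P4. This proves continuity.

Put $H_n=h(s_N;\cdot)+\sum_{N<j\le n}a_jG_j$. Up to an additive constant, $H_n$ is a positive multiple of $h(s_n;\cdot)$, so it is minimized at $\theta_n$. Since $G_n(\theta_{n-1})=0$,
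$$\min H_n\le H_n(\theta_{n-1})=\min H_{n-1}.$$
Therefore $H_n(\theta_n)\le h(s_N;\theta_N)$, which is (7) for integer times. For $t=n-1+\alpha$ with $\alpha\in(0,1)$, repeat the argument with $\gamma_n$ replaced by $\alpha\gamma_n$. ∎

### B.2 Proof of Lemma 2

Choose $B$ so that (2) holds with $\epsilon=\kappa/8$ on the concentric ball of twice its radius. Write $g=g(\cdot,z;\tau)$. Nonnegativity of $R$ follows from (2) if $\beta=0$, and from convexity if $\beta=1$.

For the second claim, put $\alpha=\delta/\varrho$ and $m=\tau+\alpha(\theta-\tau)$. Then $|m-\tau-\delta v|\le\kappa\delta/2$.

**Jumps.** Let $q$ minimize $g$ on the closed ball with centre $m$ and radius $\kappa\delta/2$. Then $|q-\tau|\le2\delta$ and $|\theta-q|\le2\varrho$. By (1) and the definition of $A$,
$$g(q)-g(\tau)\ge\kappa-2\delta/\kappa .$$
Either $\nabla g(q)=0$, or $q$ is on the boundary and $\nabla g(q)$ points towards $m$. In both cases, $\langle\nabla g(q),m-q\rangle=|\nabla g(q)|\kappa\delta/2$.

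Apply (2) at $q$ to the points $\tau$ and $\theta$, and average with weights $1-\alpha$ and $\alpha$:
$$(1-\alpha)g(\tau)+\alpha g(\theta)\ge g(q)+|\nabla g(q)|\,(\kappa\delta/2-4\epsilon\delta)=g(q).$$
Hence $g(\theta)-g(\tau)\ge\kappa\varrho/\delta-2\varrho/\kappa$. Since $\varrho\le2|\theta-\tau|$ and $|\xi|\le1/\kappa$, we obtain $R(\theta)\ge\kappa\varrho/\delta$.

**Kinks.** The polynomial $P(a)=R(\tau+a(\theta-\tau))$ has bounded degree. It satisfies $P(0)=P'(0)=0$, $P''\ge0$ on $[0,1]$, and $P(\alpha)\ge\kappa\delta$. By equivalence of norms on polynomials of bounded degree,
$$P(1)=\int_0^1(1-a)|P''(a)|\,da\ge c\max_{[0,1]}|P''|\ge\frac{2cP(\alpha)}{\alpha^2}\ge\frac{2c\kappa\varrho^2}\delta.\qquad∎$$

### B.3 Proof of Proposition 3

The assumptions on $x$ give $\mathbb P(|v^\top x|\ge c)\ge c$, uniformly over unit vectors $v$. In Examples 1 and 2 the gradients are bounded, and the constants below are uniform for $\tau$ in a compact set.

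**Example 1.** For almost every $(x,u)$, we have $\sum_yp_\tau(y\mid x,u)\,\xi(\tau;z)=0$. Given $v\ne0$, the derivative of the gate along $v$ is nonzero with positive probability. In (a), this happens when $v_l^\top x\ne0$ and both $l$ and $K$ are selected. In (b), it happens when $v^\top x\ne0$. Some label then has $\langle v,\xi\rangle>0$, which proves Assumption 1.

For a unit vector $v$, with probability at least $c$ over $x$, there are experts $l,l'$ such that $w_l-w_{l'}$ decreases along $v$ at rate at least $c$. In (a), use expert $K$ and the largest block of $v$, in the appropriate order. In (b), use experts $1$ and $2$.

Consider the event that $0<w_l-w_{l'}<c\delta/2$ and $y=l$. In (a), also require that $k-1$ of the other logits lie in $w_l+[1,2]$ and that the remaining ones lie below $w_l-1$. This event has probability at least $c'\delta$, and $\mathsf g_l\ge e^{-2}/k$ on it.

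For small $\kappa$ and $\delta\le\kappa$, expert $l$ is dropped at every $\theta$ with $|\theta-\tau-\delta v|\le\kappa\delta$. The loss then rises by $\log(1+\mathsf g_l)$, while the linear term is $O(\delta)$. This proves (3) with $\beta=0$.

**Example 2.** With $w=y-\tau^\top x$, we have $\xi=-\operatorname{sgn}(w)x$, so Assumption 1 holds. With probability at least $c'\delta$, we have $|v^\top x|\ge c$, $|w|<c\delta/2$, and $w$ has the sign of $v^\top x$. If $\kappa\le c/4$ and $|\theta-\tau-\delta v|\le\kappa\delta$, the new residual $w'$ has the opposite sign and $|w'|\ge c\delta/4$. The loss exceeds its tangent by $2|w'|$. This proves (3) with $\beta=1$.

**Example 3.** Under the model at $\tau$, the score has mean zero and nonsingular covariance. This law is equivalent to $\pi$, so Assumption 1 holds.

Let $v$ increase the intercept of a Laplace expert, or the bias of the specified ReLU unit. Along this line, the loss is piecewise $C^2$ with one breakpoint. For a Laplace expert, its derivative increases there by twice the expert's posterior probability divided by its scale. For a ReLU unit, the change in the derivative is a positive multiple of $-a(y-\mu(x))$, where $a$ is the output weight and $\mu$ is the expert's mean.

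In both cases, on a fixed bounded set of observations and with probability at least $c\delta$, the breakpoint lies in $(0,\delta/2)$ and the derivative increases by at least $c$. At $\tau+\delta v$, the loss then exceeds its tangent by at least $c\delta/2-C\delta^2$. The loss is locally Lipschitz, uniformly over these observations, so a further move of length $\kappa\delta$ changes this by at most $C\kappa\delta$. Taking $\kappa$ small proves (3). ∎

## C Technical results

**Lemma 3 (Alexandrov; see [18, Section 6.4]).** *A convex function on an open convex subset of $\mathbb R^T$ has a second-order Taylor expansion at almost every point.*

**Lemma 4 (Martingale inequalities).**

*(a) If finitely many $Y_j\in[0,1]$ are adapted, then*
$$\mathbb P\Big(\sum_j\mathbb E[Y_j\mid\mathcal F_{j-1}]\ge M,\ \sum_jY_j\le M/4\Big)\le e^{-M/4}.$$

*(b) (Azuma–Hoeffding [20].) If a real martingale starts at zero and has increments bounded by constants $c_j$, then*
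$$\mathbb P\Big(\max_n|M_n|\ge a\Big)\le2\exp\Big(-\frac{a^2}{2\sum_jc_j^2}\Big).$$

Part (a) is Markov's inequality for $\exp\sum_j\{\frac12\mathbb E[Y_j\mid\mathcal F_{j-1}]-Y_j\}$, which is a supermartingale because $e^{-y}\le1-y/2$ on $[0,1]$. We apply part (b) to vectors coordinatewise.

**Lemma 5 (Robbins–Siegmund [19]).** *Let $V_n,A_n,B_n$ be nonnegative and adapted, with $\mathbb E[V_{n+1}\mid\mathcal F_n]\le V_n-A_n+B_n$ and $\sum B_n<\infty$ almost surely. Then $V_n$ converges to a finite limit and $\sum A_n<\infty$, almost surely.*
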